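# Polynomial-Time Perfect Sampling in the Hierarchical Pitman–Yor Process for Typical Data from Many Large Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** The table counts of the Chinese Restaurant Franchise can be drawn exactly from their posterior by an algorithm of Bacallado, Favaro, Power and Trippa. That algorithm comes with no polynomial bound on its running time, and in simulations from the model it rarely finishes once the discount exceeds 1/2. For any discounts in (0,1) and any positive mass parameters, we construct a sampler that is exact for every data set. When the $N$ observations are drawn from the model, it stops after polynomially many real-arithmetic operations with probability tending to one. This bound requires every sample size, and the number of samples larger than half the largest, to exceed a fixed power of $\log N$. The degree of the polynomial depends only on the discount of the top-level process. For equal sample sizes, a quasi-polynomial bound holds without the size conditions. The proof certifies that, at typical posterior points, the tangent plane of the log-posterior is essentially an upper bound on a large box.

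**Keywords:** average-case complexity, Bayesian nonparametrics, concave majorant, hierarchical Pitman–Yor process, perfect sampling.

## 1 Introduction

Hierarchical Pitman–Yor priors (Teh, 2006; Teh et al., 2006) are a standard model for related discrete distributions with power-law weights. Their distribution theory is developed in Camerlenghi et al. (2019). Prediction depends on latent table counts, which are usually imputed by Markov chain Monte Carlo.

Bacallado et al. (2021) showed that these counts can be sampled exactly. Their construction combines coupling from the past (Propp and Wilson, 1996), justified by their Theorem A.1, with a rejection step. They studied its cost on data simulated from the model and observed a sharp deterioration near discount 1/2. We prove that, for data from the model with many large samples, perfect sampling has no such barrier.

### 1.1 The hierarchical Pitman–Yor process

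Fix a nonatomic probability measure $\nu$, masses $\theta,\theta_0>0$ and discounts $\beta,\beta_0\in(0,1)$. The model is
$$\mu\sim PY(\nu,\theta_0,\beta_0),\qquad \mu^{(r)}\mid\mu\overset{iid}{\sim}PY(\mu,\theta,\beta),\qquad X_{r,j}\mid\mu^{(r)}\overset{iid}{\sim}\mu^{(r)},$$
for $r\le R$ and $j\le n_r$, where $n_r\geq 1$. Write $\mathbf X$ for the data and $N=\sum_r n_r$.

In the Chinese Restaurant Franchise (CRF), the samples are restaurants and the $I$ distinct values are dishes. Dish $i$ is eaten in restaurant $r$ by $n_{ri}$ customers, who occupy $k_{ri}$ tables. A dot denotes summation over an index. Put $\alpha=\theta/\beta$, and let $h_n(k)$ be the coefficient of $y^n$ in $\{1-(1-y)^\beta\}^k$. The posterior (2.4) of Bacallado et al. (2021) is then
$$p(\mathbf k\mid\mathbf n)\propto\frac{\prod_i\Gamma(k_{\cdot i}-\beta_0)\prod_r\Gamma(\alpha+k_{r\cdot})}{\Gamma(\theta_0+k_{\cdot\cdot})}\prod_{r,i}\frac{h_{n_{ri}}(k_{ri})}{k_{ri}!}.\tag{1.1}$$

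### 1.2 Contributions

An *operation* is an arithmetic operation, comparison, rounding, exponential or logarithm on real numbers, or the generation of a uniform or Gamma variable.

**Theorem 1.** *Let $\beta,\beta_0\in(0,1)$ and $\theta,\theta_0>0$. There are a constant $C_1$ depending on these parameters, a constant $C_0$ depending only on $\beta_0$, and an algorithm with the following properties.*

*(i) For every data set, the algorithm stops and its output has law exactly $p(\mathbf k\mid\mathbf n)$.*

*(ii) Suppose that $\mathbf X$ is drawn from the model, that $N\ge C_1$, and that*
$$\min_r n_r\ge(\log N)^{C_1},\qquad \#\{r:n_r>\tfrac12\max_s n_s\}\ge(\log N)^{C_1}.\tag{1.2}$$
*For all $\mathbf X$ outside a set of probability at most $C_1/\log^2N$, the algorithm uses at most $N^{C_0}$ operations with probability at least $1-1/N$.*

**Theorem 2.** *Let $\beta\in(0,1)$, $\beta_0\in[0,1)$ and $\theta,\theta_0>0$. If $n_1=\dots=n_R$, Theorem 1 holds without (1.2), with $\exp\{(\log N)^{C_1}\}$ in place of $N^{C_0}$ and exceptional probability $C_1/\log N$.*

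These are high-probability bounds. The algorithm has a rarely used exponential-time branch, and we do not claim polynomial expected time.

The closest other exact sampler that we know is that of Catalano and Del Sole (2025), for the hierarchical Dirichlet process with a particular Gamma hyperprior. Ascolani and Zanella (2023) bound mixing times of Gibbs samplers for parametric hierarchical models with random data. Nickl and Wang (2020) and Altmeyer (2022) obtain polynomial-time approximate sampling of some non-log-concave posteriors. They use a log-concave surrogate built around an initial estimate.

We borrow the idea of a surrogate from that work. Ours must also dominate the posterior for every data set, so we form it from tangent planes, as in Gilks and Wild (1992). Completing a fast sampler by a rare exhaustive computation follows Göbel et al. (2024). Obtaining warm starts by adding observations one at a time follows sequential Monte Carlo (Chopin, 2002; Yang and Dunson, 2013). The main new step is a polynomial-time test certifying that a tangent plane is an upper bound, together with a proof that typical posterior points pass it.

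Section 2 constructs the sampler and proves exactness. Section 3 bounds its running time, and Section 4 lists open questions. The appendices construct and analyse the test.

## 2 Exact sampling of the table counts

Throughout, $N$ is larger than a constant depending on the parameters. Put $K=\lceil\log N\rceil^2$ and $\rho=1/\beta_0$. The letters $c,C$ denote positive constants that depend only on the four parameters and may change at each occurrence. We write $x\lesssim y$ for $x\le K^cy$. A quantity is *negligible* if it is $O(N^{-p})$ for every $p$, uniformly in the sample sizes. An event is *overwhelming* if its complement has negligible probability.

We fix integer powers of $K$,
$$K\ll H\ll d_*\ll 1/\epsilon\ll m_0\ll L_0,\tag{2.1}$$
where each exponent is sufficiently large in terms of the parameters and the preceding exponents. The constants $c,C$ never depend on these exponents. We use (1.2) in the form
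$$\min_r n_r>m_0,\qquad \#\{r:n_r>\tfrac12\max_s n_s\}\ge KL_0/\epsilon.\tag{2.2}$$
If $N$ is small or (2.2) fails, the algorithm of Theorem 1 simply enumerates (1.1).

The customers are inserted in rounds. Round $j$ inserts, one at a time, the $j$th customer of each restaurant that has one. *Stage $s$* is the data set formed by the first $s$ customers, for $R\le s\le N$. Stages in the first $m_0$ rounds are *early*, and the others are *late*. At a late stage all sizes are at least $m_0$, and the second condition in (2.2) still holds. When discussing a stage, we use $n_r,\mathbf n,I$ for its data, while $N$ remains the final sample size.

### 2.1 Augmentation

Define the discrete stable probabilities $Q_n(x)$ by
$$\sum_{n\ge0}Q_n(x)y^n=e^{-x(1-y)^\beta},\qquad\text{so that}\qquad Q_n(x)=e^{-x}\sum_k h_n(k)\frac{x^k}{k!}.$$
These laws form a convolution semigroup in $x$. Put $\ell_n(s)=\log Q_n(e^s)$.

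We use the auxiliary variables of the doubly conditional sampler of Bacallado et al. (2021). Let $\mu_1,\dots,\mu_I$ be the $\mu$-masses of the observed dishes, let $\mu_0$ be the remaining mass, and set $n_{r0}=0$. Given $(\mathbf k,\mathbf n)$,
$$(\mu_0,\dots,\mu_I)\sim\mathrm{Dirichlet}(\theta_0+I\beta_0,\,k_{\cdot1}-\beta_0,\dots,k_{\cdot I}-\beta_0).$$
Adjoin conditionally independent variables $g_r\sim\mathrm{Gamma}(\alpha+k_{r\cdot},1)$.

Multiply the CRF probabilities by the Gamma densities and sum over $\mathbf k$. This shows that, given the whole measure $\mu$, the pairs $(g_r,(n_{ri})_i)$ are independent, with densities
$$Z_{n_r}^{-1}g^{\alpha-1}\prod_iQ_{n_{ri}}(g\mu_i)\,\mathbb 1\Big(\sum_in_{ri}=n_r\Big),\qquad Z_n=\frac{\Gamma(\alpha)(\theta)_n}{n!}.\tag{2.3}$$
In (2.3), $i$ ranges over all atoms of $\mu$, and $(\theta)_n$ is the rising factorial.

Let $d_r$ be the number of dishes in restaurant $r$. The restaurant is *retained* if the stage is late and $d_r>d_*$. Otherwise it is *collapsed*, and we integrate $g_r$ out. Use the coordinates
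$$v_i=\log(\mu_i/\mu_0),\qquad W=\sum_{i=0}^Ie^{v_i},\qquad u_r=\log(g_r/W).$$
Let $z$ consist of $v_1,\dots,v_I$ and the $u_r$ of the retained restaurants. Its dimension $d$ is at most $2N$. Up to a constant, its log-posterior density is
$$F(z)=-\beta_0\sum_{i=1}^Iv_i-\theta_0\log W+\sum_rF_r(z),\tag{2.4}$$
where
$$F_r=\begin{cases}\alpha(u_r+\log W)+\sum_{i=0}^I\ell_{n_{ri}}(u_r+v_i),&r\text{ retained},\\[3pt] \log\int_0^\infty g^{\alpha-1}\prod_{i=0}^IQ_{n_{ri}}(g\mu_i)\,dg,&r\text{ collapsed}.\end{cases}$$
The first two terms of (2.4) are concave.

We can evaluate $F$ and sample $p(\mathbf k\mid z,\mathbf n)$ in polynomial time. In a retained restaurant the $k_{ri}$ are conditionally independent. In a collapsed restaurant they interact only through $k_{r\cdot}$, so successive convolutions suffice.

### 2.2 Contact points

Let $q(z\mid\mathbf k)$ be the conditional density of $z$, and put $\mathcal B=[-A\log N,A\log N]^d$. We choose $A$ so that $q(\cdot\mid\mathbf k)$ gives $\frac12\mathcal B$ mass at least $1-N^{-4}$ for every $\mathbf k$. All the Gamma and Dirichlet shapes lie between $\min(\beta_0,1-\beta_0)$ and $2N$, so $A$ can be taken to depend only on $\beta_0$.

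Call $z\in\mathcal B$ a *contact point* if
$$F(z')\le F(z)+\nabla F(z)\cdot(z'-z)+1\qquad\text{for every }z'\in\mathcal B.\tag{2.5}$$
The following propositions are proved in Appendices B and C.

**Proposition 1.** *At a late stage, there is a deterministic test for points of $\mathcal B$ that uses $N^{O(1)}$ operations, with an absolute exponent. For every data set, it accepts only contact points.*

**Proposition 2.** *Assume (2.2), and generate all variables from the model. There is an event $\mathcal E$, determined by the first round, with $\Pr(\mathcal E^c)=O(1/K)$ and the following properties.*

*(a) At an early stage, $\Pr(\mathcal E,\ z\in\mathcal B,\ z\text{ is not a contact point})$ is negligible.*

*(b) At a late stage, $\Pr(\mathcal E,\ z\in\mathcal B,\ z\text{ fails the test})$ is negligible.*

The proofs average over many entries of $\mathbf n$ and do not need $\ell_n$ to be concave. This matters because the logarithm of a positive stable variable has a log-concave density only when its index is at most 1/2 (Simon, 2011).

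### 2.3 A Metropolis chain

The explicit Gamma and Dirichlet densities give $\|\nabla\log q(\cdot\mid\mathbf k)\|_1\le N^{2A+4}$ on $\mathcal B$. The same bound holds for $\nabla F$, since $e^F$ is proportional to a mixture of these densities.

Tile $\mathbb R^d$ by cubes of side $\eta=N^{-2A-8}$, with a uniformly random shift. Let $\Omega$ be the set of centres of the cubes contained in $\mathcal B$, and let $\pi\propto e^F$ on $\Omega$. For every shift and every $\mathbf k$, the sum $\eta^d\sum_{z\in\Omega}q(z\mid\mathbf k)$ is within $3N^{-4}$ of one. Hence
$$\Big|\sum_{z\in\Omega}\pi(z)p(\mathbf k\mid z,\mathbf n)-p(\mathbf k\mid\mathbf n)\Big|\le N^{-3}p(\mathbf k\mid\mathbf n).\tag{2.6}$$

Let $P$ be the Metropolis chain for $\pi$ that proposes each lattice neighbour with probability $1/(4d)$ and otherwise stays put. Proposals outside $\Omega$ are discarded.

**Lemma 1.** *There is $T=N^{O(1)}$, with exponent depending only on $A$, such that the following holds. If $\Omega$ contains a contact point, there is a function $F^\dagger\ge F$ on $\Omega$ that equals $F$ at all contact points. The corresponding Metropolis chain $P^\dagger$, with stationary law $\pi^\dagger\propto e^{F^\dagger}$, satisfies*
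$$\big|(P^\dagger)^T(z,z')/\pi^\dagger(z')-1\big|\le N^{-4}\qquad(z,z'\in\Omega).$$

*Proof.* Let $\bar F(z')$ be the minimum of the right side of (2.5) over the contact points $z\in\Omega$. This function is concave, dominates $F$ on $\mathcal B$, and varies by at most $N^{-4}$ on each cube. It is at most $F+1$ at those contact points. Set $F^\dagger=F$ at contact points and $F^\dagger=\bar F$ elsewhere, so that $|F^\dagger-\bar F|\le1$.

We use the lattice-walk argument of Applegate and Kannan (1991). Suppose a convex body of diameter $D$ is divided into two parts. The integral of a log-concave function over their common boundary is at least $1/D$ times the smaller of its integrals over the parts (Lovász and Simonovits, 1993). Apply this to $e^{\bar F}$ and to unions of cubes. It shows that $P^\dagger$ has conductance $\varphi\ge c\eta/(d\operatorname{diam}\mathcal B)\ge\eta/N^2$.

For a lazy reversible chain, the relative error after $T$ steps is at most $(1-\varphi^2/2)^T/\min\pi^\dagger$ (Sinclair and Jerrum, 1989). The gradient bound gives $\log(1/\min\pi^\dagger)\le N^{2A+5}$, which proves the lemma. ∎

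The function $F^\dagger$ is used only in the analysis and is never computed.

### 2.4 Perfect sampler

**Algorithm 1.**

1. At stage $R$, set $\mathbf k=\mathbf n$.
2. For $s=R+1,\dots,N$, do the following.
   - Insert customer $s$. Open a table only if the customer's dish is new to the restaurant.
   - Draw a fresh grid and a point from $q(\cdot\mid\mathbf k)$. Round the point to the centre of its cube. If this centre is outside $\Omega$, use a fixed point of $\Omega$.
   - Run $T$ steps of $P$, ending at $z$, and draw $\mathbf k\sim p(\cdot\mid z,\mathbf n)$.
3. From the last $z$, run $T$ more steps of $P$. Apply the test to the starting point and to every proposal in $\Omega$.
4. If every test succeeds, then with probability $1-N^{-2}$ return a draw from $p(\cdot\mid z,\mathbf n)$ at the new endpoint.
5. Otherwise, compute by enumeration the probability $o(\mathbf k)$ that Steps 3–4 return $\mathbf k$, given the outcome of Step 2. Return a draw from the law proportional to $p(\mathbf k\mid\mathbf n)-o(\mathbf k)$.

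*Proof of Theorem 1(i).* Condition on the outcome of Step 2. It suffices to show that $o\le p(\cdot\mid\mathbf n)$, since Step 5 then supplies exactly the missing mass.

If $\Omega$ has no contact point, then $o=0$. Otherwise, a sequence of proposals and moves that passes all tests has the same probability under $P$ and $P^\dagger$. Also $\pi^\dagger\le\pi$ at contact points, because $F^\dagger\ge F$ with equality there. Lemma 1 and (2.6) give
$$o(\mathbf k)\le(1-N^{-2})(1+N^{-4})(1+N^{-3})\,p(\mathbf k\mid\mathbf n)\le p(\mathbf k\mid\mathbf n).\qquad∎$$

## 3 Running time of the perfect sampler

### 3.1 Many large samples

*Proof of Theorem 1(ii).* Steps 1–4 use $N^{C_0}$ operations, where $C_0$ depends only on $A$. We bound the probability of reaching Step 5.

Call a grid point *bad* if it is not a contact point at an early stage, or fails the test at a late stage. Let $\varrho_s$ be the $\pi$-probability, at stage $s$, that a point or one of its neighbours is bad.

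Given the data of a stage, the value of $z$ generated by the model has the posterior law. Averaged over the shift, $\pi$ has density at most twice that posterior density. Neighbouring grid points have probabilities within a factor two of each other. Proposition 2 therefore shows that $\mathbb E[\varrho_s\mathbb 1_{\mathcal E}]$ is negligible.

Now fix the data and the grids, and let $p_s$ be the posterior of $\mathbf k$ at stage $s$. Suppose first that stage $s$ receives an exact draw from $p_{s-1}$. The insertion is injective in $\mathbf k$ and corresponds to a CRF transition of probability at least $N^{-3}$. The probability of the observed partition cannot increase when a customer is added. Hence the law after insertion is at most $N^3p_s$. Apart from mass $N^{-4}$, the starting law of the chain is then at most $2N^3\pi$.

The chains $P$ and $P^\dagger$ can be coupled until they reach a bad point or one of its neighbours. Apply this coupling once from the actual starting law and once from $\pi$. By Lemma 1, the law of the endpoint is within
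$$3N^3T\varrho_s+3N^{-4}$$
of $\pi$ in total variation. If there is no contact point, this bound is trivial because $\varrho_s=1$. By (2.6), drawing $\mathbf k$ adds at most $N^{-3}$.

Markov kernels contract total variation, so these errors add over the stages. Started from $\pi$, Step 3 fails with probability at most $T\varrho_N$. Step 5 is therefore reached with probability
$$O(N^{-2})+O(N^3T)\sum_s\varrho_s.$$
The expectation of this bound on $\mathcal E$ is $O(N^{-2})$. Markov's inequality and $\Pr(\mathcal E^c)=O(1/K)$ finish the proof. ∎

### 3.2 Equal sample sizes

*Proof of Theorem 2.* The weight (1.1) is a product over columns times a function of the row sums. Dynamic programming over partial row sums therefore samples it exactly in $N^{O(R)}$ operations. Exchanging rows and columns gives $N^{O(I)}$ operations.

The first bound covers $R<KL_0/\epsilon$. The second covers $\beta_0=0$, since then $\mathbb EI=O(\log N)$, and so $\Pr(I>K)=O(1/\log N)$. In the remaining cases, (2.2) holds unless the common sample size is at most $m_0$.

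If the common size is at most $m_0$, all stages are early, and we only need a replacement for the test. Split the restaurants into groups of size between $L_0$ and $2L_0$. Let $\Delta_r(b)$ be the excess of the tangent plane of $F_r$ over $F_r$ after a displacement $b$ of $(v_0,\dots,v_I)$. For each group $B$, check that $\sum_{r\in B}\Delta_r(b)\ge0$ on a grid of mesh $N^{-4}$ in $\|b\|_\infty\le K$. Use only those $b$ that are constant outside the dishes of $B$. There are at most $2L_0m_0+1$ free coordinates, so this takes quasi-polynomial time.

Lemma 4(a) below shows that acceptance implies (2.5). Lemma 5 shows that acceptance is overwhelming under the model. The proof of Theorem 1 now applies, with $\mathcal E$ the sure event. ∎

## 4 Conclusions

For data from the model satisfying (1.2), perfect sampling takes polynomial time with high probability. The degree does not depend on $(\theta,\beta)$, the parameters that govern the transition observed by Bacallado et al. (2021). The result is asymptotic. Its exponents are large, and we do not claim that the algorithm is practical at the sample sizes of their experiments.

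We leave open whether polynomial expected time is possible and whether (1.2) can be removed. Mixture models, in which the dishes are unobserved, are also not covered.

## Appendix A: Estimates for one restaurant

Put $\gamma=1/(1-\beta)$ and $\phi(t)=e^t-1-t$. For a smooth function $f$, write
$$D[f](s,t)=f(s)+tf'(s)-f(s+t).$$
For a probability vector $\mu$ and a bounded vector $b$, put
$$w(b)=\log\sum_i\mu_ie^{b_i},\qquad\Lambda(b)=w(b)-\sum_i\mu_ib_i=\sum_i\mu_i\phi(b_i-w(b)).$$
Thus $\Lambda(b)=\mathrm{KL}(\mu\|\mu')$, where $\mu_i'=\mu_ie^{b_i-w(b)}$.

**Lemma 2.** *(a) We have $\ell_n'\le\gamma$ and $|\partial_s^jQ_n(e^s)|\le CQ_n(e^s)(1+|\ell_n(s)|)^j$ for $j\le3$. If $n\sim Q(e^s)$, then $\ell_n'(s)$ has mean zero and variance at most $\gamma^2$.*

*(b) For $n\ge1$, the polynomial $P_n(x)=e^xQ_n(x)/x$ satisfies $0\le P_n^{(j)}\le C^jP_n$ on $[0,\infty)$. Consequently $|\ell_n''(s)|\le Ce^s$ for $s\le0$.*

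*Proof.* (a) The law $Q(x)$ is mixed Poisson with mean $x^{1/\beta}S$, where $\mathbb Ee^{-tS}=e^{-t^\beta}$. By Kanter (1975), $S=(U/E)^{(1-\beta)/\beta}$ in law, where $E$ is standard exponential and $U>0$ is independent of $E$. Thus $n$ is generated from an exponential variable of rate $e^{\gamma s}$ by a kernel that does not depend on $s$.

Differentiating the exponential density shows that $\partial_s^jQ_n/Q_n$ is the conditional expectation, given $n$, of a polynomial of degree $j$ in $E$. For $j=1$ the polynomial is $\gamma(1-E)$. The claims follow from this and from $\mathbb E[e^{E/2}\mid n]\le2/Q_n$.

(b) Since $h_n(1)\asymp n^{-1-\beta}$, we have $h_n(2)\le Ch_n(1)$. Convolution gives $h_n(k+1)\le Ch_n(k)$ for $k\ge1$. Hence $P_n'\le CP_n$ coefficient by coefficient, and this can be iterated. Finally, $\ell_n(s)=s-e^s+\log P_n(e^s)$. ∎

Define two truncations,
$$\tilde\ell_n(s)=\log\{Q_n(e^s)+e^{-K^3}\},\qquad\hat\ell_n(s)=\log\{Q_n(e^s)+e^{-K^2}\}.$$
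By Lemma 2(a), their derivatives of orders one to three are $\lesssim1$ in absolute value, uniformly in $n$ and $s$. For either truncation $f$,
$$|D[f](s,t)|\lesssim t^2,\qquad|D[f](s,t+t')-D[f](s,t)|\lesssim|tt'|+t'^2.\tag{A.1}$$
If $Q_n(e^s)\ge e^{-K^2}$, then $\ell_n$ and $\tilde\ell_n$ have negligibly different values and slopes at $s$. Since $\tilde\ell_n\ge\ell_n$, it follows that
$$D[\ell_n](s,t)\ge D[\tilde\ell_n](s,t)-\text{negligible},\qquad|t|\le K.\tag{A.2}$$
Likewise, $\ell_n$ and $\hat\ell_n$ have negligibly different values and slopes wherever $Q_n\ge e^{-K}$.

**Lemma 3.** *Let $1\le n\le N$ and $g=e^u\le N^2$, with $Q_n(g)\ge e^{-K}$. Let $\mu$ be a positive probability vector with at most $N+1$ entries. Let $(n_i)$ be independent variables with laws $Q(g\mu_i)$, conditioned to sum to $n$. Put*
$$s_i=\log(g\mu_i),\qquad\omega_i=\min(1,g\mu_i),\qquad\bar D_i(t)=\mathbb E\,D[\tilde\ell_{n_i}](s_i,t).$$
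*(a) We have $\mathbb En_i=n\mu_i$, and the law of $n_i$ is within $\sqrt{K\mu_i}$ of $Q(g\mu_i)$ in total variation.*

*For $|t_i|\le K$, the following hold up to negligible additive errors:*

*(b) $\bar D_i(t_i)\ge(K^{-c}\omega_i-K^c\sqrt{\mu_i})\,t_i^2$;*

*(c) $\sum_i\bar D_i(t_i)\ge(1-\hat\ell_n'(u))\Lambda(t)+D[\hat\ell_n](u,w(t))$.*

*Proof.* (a) The total is compound Poisson, and each jump is assigned to coordinate $i$ independently with probability $\mu_i$. This gives the mean.

For the second claim, split $g$ into $\lfloor1/\mu_i\rfloor$ parts of size $g\mu_i$ and a remainder. Conditioning on the total has relative entropy $-\log Q_n(g)\le K$. Relative entropy with respect to a product measure is at least the sum of the marginal relative entropies. Each equal part therefore has relative entropy at most $2K\mu_i$, and Pinsker's inequality applies.

(b) Let $\mathbb E_0$ denote expectation for $j\sim Q(x)$, with $x=g\mu_i$. Put $\chi=e^{-K^3}/(Q_j(x)+e^{-K^3})$. The generating function gives $\Pr(j\ge M)\le2xM^{-\beta}$. Taking $M=\lceil e^{K^3/2}\rceil$ yields
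$$\tau:=\mathbb E_0\chi\le Me^{-K^3}+2xM^{-\beta}\le e^{-K^2}.$$
Since $\ell_j'-\tilde\ell_j'=\chi\ell_j'$ at $s_i$, Lemma 2(a) gives
$$\mathbb E_0|\ell_j'(s_i)-\tilde\ell_j'(s_i)|\le\gamma\sqrt\tau.\tag{A.3}$$
Using $-\log y\ge2(1-\sqrt y)$, we obtain
$$\mathbb E_0D[\tilde\ell_j](s_i,t)\ge\sum_j\Big(\sqrt{Q_j(x)}-\sqrt{Q_j(xe^t)}\Big)^2-(2+\gamma K)\sqrt\tau.$$

Choose $y\in[0,1)$ with $x(1-y)^\beta=\omega_i$, and toss a coin with success probability $1-y^j$. Under the two laws, its success probabilities are $1-e^{-\omega_i}$ and $1-e^{-\omega_ie^t}$. By data processing, the squared Hellinger distance above is at least $c\,\omega_i\min(1,t^2)$. Part (a) and (A.1) transfer this bound to the conditional law.

(c) Write $w=w(t)$. Choose an index $X$ with conditional probabilities $n_i/n$. By (a), $\mathbb E(w-t_X)=\Lambda(t)$. Moreover,
$$\mathbb E\exp\Big\{w-t_X+\sum_i[\tilde\ell_{n_i}(s_i+t_i)-\ell_{n_i}(s_i)]\Big\}\le\frac{Q_n(ge^w)+e^{-K^2}}{Q_n(g)}.$$
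Indeed, without truncation the numerator equals $Q_n(ge^w)\sum_i\mu_i'e^{w-t_i}=Q_n(ge^w)$, by the mean formula for the tilted weights $\mu'$. Truncation adds at most $e^{2K}\{(1+(N+1)e^{-K^3})^{N+1}-1\}\le e^{-K^2}$.

Jensen's inequality now gives
$$\sum_i\mathbb E[\tilde\ell_{n_i}(s_i)-\tilde\ell_{n_i}(s_i+t_i)]\ge\Lambda(t)+\ell_n(u)-\hat\ell_n(u+w).$$
Differentiating the convolution identity gives $\mathbb E\ell_{n_i}'(s_i)=\mu_i\ell_n'(u)$. The conditional law has density at most $e^K$ with respect to the product law. Thus (A.3) allows us to replace $\ell'_{n_i}$ by $\tilde\ell'_{n_i}$ with negligible error. The linear terms therefore contribute $\ell_n'(u)(w-\Lambda(t))$. Replacing the value and slope of $\ell_n$ at $u$ by those of $\hat\ell_n$ proves (c). ∎

For a collapsed restaurant, regard $F_r$ as a function of all the log-weights $v_i$, including $v_0$. It is unchanged when a constant is added to them. Put
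$$\Delta_r(b)=F_r(v)+\nabla F_r(v)\cdot b-F_r(v+b).$$
Let $S$ be the set of its dishes. Then $F_r=\sum_{i\in S}\log\mu_i+\psi_r(\mu)$, where
$$\psi_r(\mu)=\log\int_0^\infty g^{\alpha+d_r-1}e^{-g}\prod_{i\in S}P_{n_{ri}}(g\mu_i)\,dg.$$
The next lemma also applies to countably many weights.

**Lemma 4.** *(a) We have $\|\nabla F_r\|_1\le Cd_r$. Making $b$ constant on a set disjoint from $S$, while preserving $w(b)$, does not increase $\Delta_r(b)$.*

*(b) Partial derivatives of $\psi_r$ of order $j\in\{1,2,3\}$ are bounded by $Cn_r^j$ on the nonnegative orthant. If $w(b)=0$, $\Lambda=\Lambda(b)$ and $y=\mu'-\mu$, then*
$$\Delta_r(b)=d_r\Lambda+\sum_i\partial_i\psi_r(\mu)\,\mu_i(\Lambda-\phi(b_i))-\int_0^1(1-t)\,y^\top\nabla^2\psi_r(\mu+ty)\,y\,dt.\tag{A.4}$$
*Here $\sum_i\mu_i|\Lambda-\phi(b_i)|\le2\Lambda$ and $\|y\|_1^2\le2\Lambda$.*

*(c) If $\|b\|_\infty\le K$ and $\sigma=\mu(S^c)$, then $|\Delta_r(b)|\lesssim(d_r/\sigma)^2\Lambda(b)$.*

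*Proof.* Substituting $g=e^uW$ in the definition of $F_r$ and using Lemma 2(a) gives $\partial_{v_i}F_r\le\alpha\mu_i+\gamma\mathbb 1(i\in S)$. These derivatives sum to zero, which proves the gradient bound. Outside $S$ they equal $-\kappa\mu_i$, where $\kappa=d_r+\sum_j\mu_j\partial_j\psi_r>0$. The replacement in (a) leaves $F_r(v+b)$ unchanged, so Jensen's inequality proves the rest of (a).

By Lemma 2(b), derivatives of $\psi_r$ of order $j$ are bounded by $C\,\mathbb Eg^j$, where $g$ has density proportional to the integrand. This law is a mixture of $\mathrm{Gamma}(\alpha+k,1)$ laws with $k\le n_r$, which gives the derivative bound in (b). The derivative of $\mu_i$ in direction $b$ is $\mu_i(b_i+\Lambda)$, so Taylor's formula gives (A.4). The last two bounds in (b) follow from the definition of $\Lambda$ and Pinsker's inequality.

For (c), the same density is proportional to $g^{\alpha-1}e^{-\sigma g}\prod_{i\in S}Q_{n_{ri}}(g\mu_i)$. Since $Q_n(x)/x^\gamma$ is nonincreasing, $g$ is stochastically dominated by a Gamma variable of shape $\alpha+\gamma d_r$ and rate $\sigma$. If $\|y\|_1\le\sigma/2$, this bounds the first two derivatives of $\psi_r$ by $C(d_r/\sigma)^2$ along the segment in (A.4). Otherwise $\Lambda\ge\sigma^2/8$, and (a) gives $|\Delta_r|\le CKd_r$. Either way (c) follows. ∎

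## Appendix B: Proof of Proposition 1

### B.1 The test

Divide the restaurants into classes with sizes in $(m,2m]$, where $m=2^{-j}\max_rn_r$ and $j\ge1$. Merge every class with fewer than $L_0$ members into the top class. This gives at most $K$ groups. Each group $B$ has a size $L\ge L_0$ and a scale $m\ge m_0/2$. All its restaurants have $n_r\le2m$, and all but $\epsilon L$ have $n_r>m$.

Given $z$, relabel the observed dishes so that $\mu_1\ge\dots\ge\mu_I$. Put $x_{ri}=g_r\mu_i$ and $\omega_{ri}=\min(1,x_{ri})$ for retained $r$. For a fixed group, let $B'$ be its set of retained restaurants, and define
$$G=m^\beta,\qquad J(g)=\lceil Hg^{\beta_0}\rceil,\qquad J=J(KG),\qquad\delta=H^{1-\rho},$$
$$\mathcal T=\{r\in B':g_r\ge\epsilon^{4/\alpha}G\},\qquad\mathcal T_0=\{r\in B':g_r\ge G/K\}\subset\mathcal T.$$
For $r\in B'$, write
$$D_{ri}(t)=D[\ell_{n_{ri}}](\log x_{ri},t),\quad\tilde D_{ri}(t)=D[\tilde\ell_{n_{ri}}](\log x_{ri},t),\quad\hat D_r(t)=D[\hat\ell_{n_r}](\log g_r,t).$$
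Let $\bar D_{ri}$ be the mean from Lemma 3. It is a finite sum over $j\le n_r$, with weights $Q_j(x_{ri})Q_{n_r-j}(g_r-x_{ri})/Q_{n_r}(g_r)$. Put $\xi_{ri}=\tilde D_{ri}-\bar D_{ri}$.

The test checks the following conditions for every group. Each implicit power of $K$ is fixed to be the one obtained in Appendix C.

- **(T1)** We have $I\ge2J$, and $\mu_i\gtrsim i^{-\rho}$ for $1\le i\le2J$.
- **(T2)** We have $|\mathcal T|\ge(1-2\epsilon)L$ and $|\mathcal T_0|\ge L/2$. Every $r\in B'$ has $g_r\le KG$ and $Q_{n_r}(g_r)\ge e^{-K}$. It also has $Q_{n_{ri}}(x_{ri})\ge e^{-K^2}$ whenever $1\le i\le J$ or $n_{ri}>0$.
- **(T3)** Every $r\in B'$ has $g_r^{\beta_0}\gtrsim d_*$ and $\#\{i>J(g_r):n_{ri}>0\}\lesssim\delta g_r^{\beta_0}$. Every $i>J$ has $\#\{r\in B:n_{ri}>0\}\lesssim\delta L$.
- **(T4)** For $r\in B'$ and $1\le i,j\le J$,
$$\Big|\sum_{i'=1}^j\xi_{ri'}''(t)\Big|\lesssim\sqrt j,\qquad\Big|\sum_{r'\in\mathcal T}\xi_{r'i}''(t)\Big|\lesssim\sqrt L.$$
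 The matrix $(\xi_{ri}''(t))_{r\in\mathcal T,\,1\le i\le J}$ has operator norm $\lesssim\sqrt{L+J}$.
- **(T5)** We have $-\sum_{r\in\mathcal T}\hat\ell_{n_r}'(\log g_r)\ge(\alpha-K^c\epsilon)L$ and $\sum_{r\in\mathcal T}\hat D_r(t)\ge-K^c\epsilon Lt^2-N^{-3}$.

Conditions involving $t$ are checked on a grid of mesh $N^{-4}$ in $[-K,K]$. The derivative bounds extend them to the whole interval, with an additional error $K^cN^{-3}$ in (T5). An operator norm bound is a positive semidefiniteness condition, which can be checked by Gaussian elimination. The test therefore has the stated cost.

### B.2 Accepted points are contact points

Let $(a,b)$ be the displacement of $(u,v)$ from $z$ to some $z'\in\mathcal B$. Let $\Delta_r$ be the excess of the tangent plane of $F_r$ over $F_r(z')$. For retained $r$,
$$\Delta_r=\sum_{i=0}^ID_{ri}(a_r+b_i)-\alpha\Lambda,\qquad\Lambda=\Lambda(b).\tag{B.1}$$
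We prove that $\sum_{r\in B}\Delta_r\ge-K^cN^{-3}$ for each group. Together with (2.4), this implies (2.5). Additive errors of total size $K^cN^{-3}$ are omitted below.

The $\Delta_r$ are unchanged if a constant is added to every $a_r$ and subtracted from every $b_i$, including $b_0$. We may thus assume that zero is a median of $(a_r)_{r\in\mathcal T_0}$. Then $|a_r|,|b_i|\le K/2$, and
$$\text{for each }i,\text{ at least }L/4\text{ indices }r\in\mathcal T_0\text{ satisfy }a_rb_i\ge0.\tag{B.2}$$
Write $[J]=\{1,\dots,J\}$, and define
$$\mathcal A=\sum_{r\in B'}g_r^{\beta_0}a_r^2,\qquad\|a\|^2=\sum_{r\in\mathcal T}a_r^2,\qquad\|b\|^2=\sum_{i\in[J]}b_i^2,$$
$$\Phi=G\sum_{i\notin[J]}\mu_i\phi(b_i),\qquad V=\mathcal A+L\|b\|^2+L\Phi.$$
By (T1), $\omega_{ri}\gtrsim1$ for $1\le i\le g_r^{\beta_0}$. Hence
$$\sum_{i=1}^{J(g_r)}\omega_{ri}\gtrsim g_r^{\beta_0}\qquad(r\in B').\tag{B.3}$$

**Step 1: dishes outside $[J]$.** A zero entry contributes $D_{ri}(t)=x_{ri}\phi(t)\ge0$. By (B.2) and (T3), each such column has at least $L/5$ zero entries with $r\in\mathcal T_0$ and $a_rb_i\ge0$. Together they contribute at least $L\Phi/(5K)$.

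For a nonzero entry, we claim that
$$D_{ri}(a_r+b_i)\ge-K^c\{a_r^2+G\mu_i\phi(b_i)\}.$$
If $|a_r|\ge1$, this follows from (A.1) and (A.2). Otherwise put $y=x_{ri}e^{1+\max(b_i,0)}$. Lemma 2(b) when $y\le1$, and (A.1)–(A.2) when $y>1$, give the lower bound $-K^c(a_r^2+yb_i^2)$. The claim follows because $e^{\max(t,0)}t^2\lesssim\phi(t)$ for $|t|\le K$.

Sum these bounds using (T3). Since $K^c\delta$ is small,
$$\sum_{r\in B'}\sum_{i\notin[J]}D_{ri}(a_r+b_i)\ge K^{-c}L\Phi-K^c\delta\mathcal A.\tag{B.4}$$

**Step 2: restaurants outside $\mathcal T$.** Let $r\in B'\setminus\mathcal T$ and $j=J(g_r)$. Use Lemma 3(b), (B.3), (T4) and $\sum_{i=1}^j\sqrt{\mu_i}\le\sqrt j$ to obtain
$$\sum_{i=1}^j\tilde D_{ri}(a_r)\ge(K^{-c}g_r^{\beta_0}-K^c\sqrt j)\,a_r^2\gtrsim g_r^{\beta_0}a_r^2.$$
The last inequality uses $g_r^{\beta_0}\gtrsim d_*\gg H$.

By (A.1), replacing $a_r$ by $a_r+b_i$ loses at most $K^c(\sqrt j\,|a_r|\,\|b\|+\|b\|^2)$. For $j<i\le J$, zero entries contribute nonnegatively. By (T3), the nonzero entries lose at most $K^c(\delta g_r^{\beta_0}a_r^2+\|b\|^2)$. The arithmetic–geometric mean inequality now gives
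$$\sum_{i\in[J]}D_{ri}(a_r+b_i)\ge K^{-c}g_r^{\beta_0}a_r^2-K^cH\|b\|^2.\tag{B.5}$$

A collapsed restaurant misses one of the first $d_*+1$ dishes. Thus (T1) and Lemma 4(c) give
$$\Delta_r\ge-K^cd_*^{\,2+2\rho}\Lambda.\tag{B.6}$$
At most $2\epsilon L$ restaurants are covered by (B.5) or (B.6).

**Step 3: the means on $\mathcal T\times[J]$.** Put
$$M_r=\sum_{i\in[J]}\bar D_{ri}(a_r+b_i),\qquad\Sigma_r=\sum_{i\in[J]}\omega_{ri}(a_r+b_i)^2.$$
Let $M$ and $\Sigma$ be their sums over $\mathcal T$, and write $w=w(b)$. We derive two lower bounds on $M$ and combine them.

The first comes from Lemma 3(b). If $\omega_{ri}<1$, then $\sqrt{\mu_i}\le g_r^{-1/2}$, while $\omega_{ri}\gtrsim\epsilon^{4/\alpha}H^{-\rho}$. By the choice of $m_0$, the negative term in that lemma is then at most half the positive term. If $\omega_{ri}=1$, use $2\sqrt{\mu_i}\le\kappa+\mu_i/\kappa$, with $\kappa$ a sufficiently small fixed power of $K$. Since $\sum_i\mu_i(b_i-w)^2\lesssim\Lambda$, there is an integer constant $c_1$ such that
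$$M_r\ge K^{-c_1}\Sigma_r-K^{c_1}\{\Lambda+(a_r+w)^2\}.$$

Take $j=4K^{2c_1}$. Then $j\le J$, and $\omega_{ri}=1$ for $1\le i\le j$. Averaging $(a_r+w)^2\le2(a_r+b_i)^2+2(b_i-w)^2$ over these indices and using (T1) gives $(a_r+w)^2\le2\Sigma_r/j+K^c\Lambda$. Hence
$$M\ge K^{-c}\Sigma-K^cL\Lambda.\tag{B.7}$$

For the second bound, merge all indices outside $[J]$ into one index $\circ$. Its mass is $\mu_\circ$, and its displacement is defined by $\mu_\circ e^{b_\circ}=\sum_{i\notin[J]}\mu_ie^{b_i}$. Merging preserves $w$. Let $\Lambda^\circ$ be the new value of $\Lambda$. The inequality $b_\circ\le e^{b_\circ}-1$ and Jensen's inequality give
$$\Lambda^\circ\ge\Lambda-\Phi/G,\qquad G\mu_\circ\phi(b_\circ)\le\Phi.$$
By (T1), $G\mu_\circ\gtrsim GJ^{1-\rho}\gtrsim\delta G^{\beta_0}$. It follows that $b_\circ^2\le\epsilon\Phi$. Also $w^2\le\|b\|^2+b_\circ^2$.

Apply Lemma 3(c) to the merged vector, and use (A.1). For $r\in\mathcal T$,
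$$M_r\ge(1-\hat\ell_{n_r}'(\log g_r))\Lambda^\circ+\hat D_r(w)-K^c(a_r^2+|a_rw|+b_\circ^2).$$
Sum over $\mathcal T$ using (T5). We have $|a_rw|\le\epsilon w^2+a_r^2/\epsilon$, and $g_r^{\beta_0}\ge\epsilon^{-2}$ on $\mathcal T$. Therefore
$$M\ge(\alpha+\tfrac12)L\Lambda-K^c\epsilon V.\tag{B.8}$$
Take a convex combination of (B.7) and (B.8), giving (B.7) a sufficiently small fixed power of $K$ as its weight. This yields
$$M\ge(\alpha+\tfrac14)L\Lambda+K^{-c}\Sigma-K^c\epsilon V.\tag{B.9}$$

It remains to bound $\Sigma$. Put $\omega_i^*=\min(1,G\mu_i)$, which is $\gtrsim H^{-\rho}$ on $[J]$. By (B.2), $\Sigma\gtrsim L\sum_{i\in[J]}\omega_i^*b_i^2$. Now use $\omega_{ri}\le K\omega_i^*$, the inequality $a_r^2\le2(a_r+b_i)^2+2b_i^2$, and (B.3). They give
$$\Sigma\gtrsim\sum_{r\in\mathcal T}g_r^{\beta_0}a_r^2+H^{-\rho}L\|b\|^2.\tag{B.10}$$

**Step 4: fluctuations on $\mathcal T\times[J]$.** We have $\xi_{ri}(0)=\xi_{ri}'(0)=0$ and
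$$\xi_{ri}(a_r+b_i)=\xi_{ri}(a_r)+\xi_{ri}(b_i)+\int_0^{a_r}\!\!\int_0^{b_i}\xi_{ri}''(t+t')\,dt'\,dt.$$
By (T4), the sums of the first two terms are $\lesssim\sqrt J\|a\|^2$ and $\lesssim\sqrt L\|b\|^2$ in absolute value.

For the third term, let $f_r(t)$ be the signed indicator of the interval from $0$ to $a_r$. Then $\|f(t)\|_2\le\min(\sqrt L,\|a\|/|t|)$, and $f(t)=0$ for $|t|>\|a\|$. Hence $\int\|f(t)\|_2\,dt\lesssim\|a\|$, and the same argument applies to $b$. Applying the operator norm bound inside the double integral bounds the third sum by $K^c\sqrt{L+J}\,\|a\|\|b\|$. Thus
$$\Big|\sum_{r\in\mathcal T}\sum_{i\in[J]}\xi_{ri}(a_r+b_i)\Big|\lesssim(J^{-1/2}+L^{-1/2})(J\|a\|^2+L\|b\|^2)\le\epsilon V.\tag{B.11}$$
The last inequality uses $J\|a\|^2\lesssim H\epsilon^{-4/\alpha}\mathcal A$ and the choice of $m_0$ and $L_0$.

**Conclusion.** On $\mathcal T\times[J]$, (A.2) gives $D_{ri}\ge\bar D_{ri}+\xi_{ri}$. Combining (B.1), (B.4)–(B.6) and (B.9)–(B.11), we find
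$$\begin{aligned}\sum_{r\in B}\Delta_r\ge{}&K^{-c}\big(\mathcal A+H^{-\rho}L\|b\|^2+L\Phi\big)+\tfrac14L\Lambda\\&-K^c\big(\delta\mathcal A+\epsilon V+\epsilon HL\|b\|^2+\epsilon d_*^{\,2+2\rho}L\Lambda\big).\end{aligned}$$
Since $\rho>1$, the choice of $H$ makes $\delta=H^{1-\rho}$ small enough for the first negative term to be absorbed. The choice of $\epsilon$ absorbs the others. This proves Proposition 1. ∎

## Appendix C: Proof of Proposition 2

### C.1 Early stages

Proposition 2(a) follows from the next lemma, applied to all restaurants.

**Lemma 5.** *Let $B$ be a fixed set of $L\ge L_0$ restaurants at an early stage. Given $\mu$, it is overwhelming that $\sum_{r\in B}\Delta_r(b)\ge0$ for all $b$.*

*Proof.* Index $b$ by all atoms of $\mu$, and let it range over the eventually constant sequences. This includes every displacement of $(v_0,\dots,v_I)$, and the class does not depend on the data. Constant sequences give $\Delta_r=0$. For the others put $Y_r(b)=\Delta_r(b)/\Lambda(b)$.

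By (A.4), $|Y_r|\le Cm_0^2$. By (2.3), $F_r$ is the log-likelihood of restaurant $r$ up to a constant. Its score has mean zero, so $\mathbb E\Delta_r(b)$ is the relative entropy between the laws of that restaurant under $\mu$ and $\mu'$. Keeping only one customer shows that it is at least $\Lambda(b)$. Hence $\mathbb EY_r(b)\ge1$.

Let $\varepsilon_r$ be independent random signs. By (A.4),
$$\sup_b\Big|\sum_r\varepsilon_rY_r(b)\Big|\le\Big|\sum_r\varepsilon_rd_r\Big|+2\max_i\Big|\sum_r\varepsilon_r\partial_i\psi_r(\mu)\Big|+\sup_y\max_{i,j}\Big|\sum_r\varepsilon_r\partial_{ij}\psi_r(y)\Big|,$$
where $y$ ranges over subprobability vectors on the at most $N$ observed dishes.

Round $y$ down to multiples of $1/M$, with $M=Km_0^4$. There are at most $(N+1)^M$ rounded vectors. By Lemma 4(b), rounding changes each $\partial_{ij}\psi_r$ by at most $Cm_0^4/M$. Hoeffding's inequality bounds the expectation of the right side by
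$$CL/K+Cm_0^2\sqrt{LM\log N}=o(L).$$
By symmetrization, $\sup_b|\sum_r(Y_r-\mathbb EY_r)|$ also has mean $o(L)$. By the bounded differences inequality, it exceeds $L$ with probability at most $e^{-cL/m_0^4}$, which is negligible. ∎

### C.2 The event $\mathcal E$

Let $\mu_{(1)}\ge\mu_{(2)}\ge\cdots$ be all the weights of $\mu$. By Pitman and Yor (1997), we may write $\mu_{(i)}=\Gamma_i^{-\rho}/Y$ with $Y=\sum_j\Gamma_j^{-\rho}$. Here the law of $(\Gamma_i)$ has density proportional to $Y^{-\theta_0}$ with respect to that of the arrival times of a unit Poisson process. Under the Poisson law, $Y$ is positive $\beta_0$-stable.

The density is square integrable, because $Y\ge\Gamma_1^{-\rho}$. It is therefore overwhelming that $i/2\le\Gamma_i\le2i$ for all $i\ge K$. On this event,
$$\mu_{(K)}(4i)^{-\rho}\le\mu_{(i)}\le(4K/i)^\rho\qquad\text{for all }i.$$
Put $\zeta=K^{-2\rho}$. The stable tail bound $\Pr(Y>y)\le Cy^{-\beta_0}$ persists under the tilt, and it gives $\Pr(\mu_{(K)}<3\zeta)=O(1/K)$.

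Let $\mathcal E$ be the event that at least $K$ dishes each have frequency at least $2\zeta$ in the first round. Given $\mu$, this round consists of $R$ independent draws from $\mu$, and $R\zeta^2\ge K$. By the Dvoretzky–Kiefer–Wolfowitz inequality, it is overwhelming that every frequency is within $\zeta$ of its weight. Thus $\Pr(\mathcal E^c)=O(1/K)$. Apart from negligible probability, $\mathcal E$ implies
$$i^{-\rho}\lesssim\mu_{(i)}\lesssim i^{-\rho}\qquad\text{for all }i.\tag{C.1}$$

### C.3 Late stages

Condition only on a measure $\mu$ satisfying (C.1), and write $\mu_i=\mu_{(i)}$. Fix a group $B$. We show that (T1)–(T5) are overwhelming. The model supplies $g_r$ for every $r\in B$, and we prove the estimates before selecting the retained restaurants.

**The variables $g_r$.** By (2.3), they are independent, with densities $g^{\alpha-1}Q_{n_r}(g)/Z_{n_r}$. Integrating the generating function gives
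$$\mathbb Eg_r^p=\frac{\Gamma(\alpha+p)}{\Gamma(\alpha)}\frac{(\theta+\beta p)_{n_r}}{(\theta)_{n_r}},\qquad p>-\alpha.$$
For $p\ge1$ this is at most $(CpG)^p$, so $g_r\le KG$ is overwhelming. For $n_r>m$, the choice $p=-\alpha/2$ gives $\Pr(g_r<yG)\le Cy^{\alpha/2}$. By Chernoff's bound, it is overwhelming that at least $(1-2\epsilon)L$ restaurants have $g_r\ge\epsilon^{4/\alpha}G$, and that at least $L/2$ have $g_r\ge G/K$.

Each $g_r$ is stochastically dominated by $\mathrm{Gamma}(\alpha+N,1)$, and $Z_{n_r}\ge c/N$. Splitting at $g=N^2$ gives
$$\mathbb E\,\frac{y}{Q_{n_r}(g_r)+y}\le N^Cy+e^{-N}\qquad(y>0).\tag{C.2}$$
In particular, $Q_{n_r}(g_r)\ge e^{-K}$ is overwhelming.

**Condition (T5).** A change of variables gives $\mathbb E[Q_{n_r}(g_re^t)/Q_{n_r}(g_r)]=e^{-\alpha t}$, and hence $\mathbb E\ell_{n_r}'(\log g_r)=-\alpha$. We also have $|\ell_n'(\log g)|\le n+g$. Cauchy–Schwarz and (C.2) show that $\mathbb E\hat\ell_{n_r}'(\log g_r)+\alpha$ is negligible. By Jensen's inequality and (C.2),
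$$\mathbb E[\hat\ell_{n_r}(\log g_r+t)-\hat\ell_{n_r}(\log g_r)]\le\log(e^{-\alpha t}+e^{-K^2/2}).$$
Thus $\mathbb E\hat D_r(t)$ is nonnegative up to a negligible error when $|t|\le K$.

Hoeffding's inequality proves the two bounds in (T5) for sums over $B$, with $\sqrt L$ in place of $\epsilon L$. Deleting at most $2\epsilon L$ terms then gives (T5), once (T2) holds.

From now on, unless stated otherwise, we also condition on values of the $g_r$ with the overwhelming properties above. The rows of $\mathbf n$ remain independent. Each has density at most $e^K$ with respect to the product law $\bigotimes_iQ(x_{ri})$.

**Condition (T1).** Let $g_r\ge G/K$ and $i\le2J$. Lemma 3(a), with the other dishes merged, gives
$$\Pr(n_{ri}>0)\ge\max\{\mu_i,\ \omega_{ri}/2-\sqrt{K\mu_i}\}\ge\frac{\omega_{ri}^2}{16K}\gtrsim H^{-2\rho}.$$
There are at least $L/2$ such restaurants. It is therefore overwhelming that all of the first $2J$ dishes are observed. Their ranks then agree with those used by the test, and (T1) follows from (C.1).

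**Conditions (T2) and (T3).** For a fixed restaurant, the probability that a required bound on $Q_{n_{ri}}(x_{ri})$ fails is at most
$$e^K\Big\{Je^{-K^2}+N\sum_i\min(x_{ri},e^{-K^2})\Big\}.$$
By (C.1), the sum is at most $N^Ce^{-(1-\beta_0)K^2}$, so this probability is negligible.

Under the product law, the number of nonzero entries beyond index $j$ is a sum of independent indicators, with mean $\lambda_j=\sum_{i>j}(1-e^{-x_{ri}})$. It differs from $\lambda_j$ by more than $\lambda_j/2+K^2$ with probability at most $2e^{-cK^2}$. This remains negligible after multiplication by $e^K$. By (C.1),
$$\lambda_0\lesssim g_r^{\beta_0},\qquad\lambda_0\gtrsim g_r^{\beta_0}\ \text{ if }g_r\ge1,\qquad\lambda_{J(g_r)}\lesssim\delta g_r^{\beta_0}.$$
Consequently, every restaurant with $g_r\ge\epsilon^{4/\alpha}G$ is retained, which completes (T2). Every retained restaurant has $g_r^{\beta_0}\gtrsim d_*$, and hence $\delta g_r^{\beta_0}\ge K^2$. This proves the row conditions in (T3).

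For the column condition, condition only on $\mu$. Each table draws its dish from $\mu$, so for $i>J$,
$$\Pr(n_{ri}>0)\le\mu_i\,\mathbb Ek_{r\cdot}\le\mu_i\,\mathbb Eg_r\lesssim\delta.$$
Let $e_i$ be the expected number of nonzero entries of column $i$ in $B$. Choose $y=K^c\delta L$ so that $y\ge6e_i$ for all $i>J$. By Chernoff's bound, the count exceeds $y$ with probability at most $(3e_i/y)^y\le2^{-y}e_i$. Since $\sum_ie_i\le N$ and $y\ge K$, the sum of these probabilities is negligible.

**Condition (T4).** Condition again on $\mu$ and the $g_r$. Fix $t$, $r$ and coefficients $c_{r1},\dots,c_{rJ}$. Under the product law, Hoeffding's inequality applies to $\sum_ic_{ri}\tilde D_{ri}''(t)$, since $|\tilde D_{ri}''|\lesssim1$. Under the conditional law, its tail bound around the product mean increases by at most a factor $e^K$.

After recentring at the conditional mean, $\sum_ic_{ri}\xi_{ri}''(t)$ is therefore sub-Gaussian with variance proxy $\lesssim\sum_ic_{ri}^2$. Independence of the rows gives variance proxy $\lesssim\sum_{r,i}c_{ri}^2$ for $\sum_{r,i}c_{ri}\xi_{ri}''(t)$.

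Indicator coefficients give the row and column bounds. Here we use the set $\{r\in B:g_r\ge\epsilon^{4/\alpha}G\}$, which is fixed under our conditioning and equals $\mathcal T$ with overwhelming probability. For the operator norm, take rank-one coefficients from $1/4$-nets of the two unit spheres. There are at most $9^{L+J}$ pairs, and each exceeds $K^c\sqrt{L+J}$ with probability at most $e^{-K(L+J)}$.

A union bound over these nets, the polynomially many indices and values of $t$, and the groups completes the proof of Proposition 2. ∎

## References

Altmeyer, R. (2022). Polynomial time guarantees for sampling based posterior inference in high-dimensional generalised linear models. arXiv:2208.13296.

Applegate, D. and Kannan, R. (1991). Sampling and integration of near log-concave functions. In *Proceedings of the 23rd ACM Symposium on Theory of Computing*, 156–163.

Ascolani, F. and Zanella, G. (2023). Dimension-free mixing times of Gibbs samplers for Bayesian hierarchical models. arXiv:2304.06993.

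Bacallado, S., Favaro, S., Power, S. and Trippa, L. (2021). Perfect sampling of the posterior in the hierarchical Pitman–Yor process. *Bayesian Analysis*. doi:10.1214/21-BA1269.

Camerlenghi, F., Lijoi, A., Orbanz, P. and Prünster, I. (2019). Distribution theory for hierarchical processes. *Annals of Statistics* **47**, 67–92.

Catalano, M. and Del Sole, C. (2025). Hierarchical random measures without tables. arXiv:2505.02653.

Chopin, N. (2002). A sequential particle filter method for static models. *Biometrika* **89**, 539–552.

Gilks, W. R. and Wild, P. (1992). Adaptive rejection sampling for Gibbs sampling. *Applied Statistics* **41**, 337–348.

Göbel, A., Liu, J., Manurangsi, P. and Pappik, M. (2024). Perfect sampling from rapidly mixing Markov chains. arXiv:2410.00882.

Kanter, M. (1975). Stable densities under change of scale and total variation inequalities. *Annals of Probability* **3**, 697–707.

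Lovász, L. and Simonovits, M. (1993). Random walks in a convex body and an improved volume algorithm. *Random Structures and Algorithms* **4**, 359–412.

Nickl, R. and Wang, S. (2020). On polynomial-time computation of high-dimensional posterior measures by Langevin-type algorithms. arXiv:2009.05298.

Pitman, J. and Yor, M. (1997). The two-parameter Poisson–Dirichlet distribution derived from a stable subordinator. *Annals of Probability* **25**, 855–900.

Propp, J. G. and Wilson, D. B. (1996). Exact sampling with coupled Markov chains and applications to statistical mechanics. *Random Structures and Algorithms* **9**, 223–252.

Simon, T. (2011). Multiplicative strong unimodality for positive stable laws. *Proceedings of the American Mathematical Society* **139**, 2587–2595.

Sinclair, A. and Jerrum, M. (1989). Approximate counting, uniform generation and rapidly mixing Markov chains. *Information and Computation* **82**, 93–133.

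Teh, Y. W. (2006). A hierarchical Bayesian language model based on Pitman–Yor processes. In *Proceedings of COLING/ACL*, 985–992.

Teh, Y. W., Jordan, M. I., Beal, M. J. and Blei, D. M. (2006). Hierarchical Dirichlet processes. *Journal of the American Statistical Association* **101**, 1566–1581.

Yang, Y. and Dunson, D. B. (2013). Sequential Markov chain Monte Carlo. arXiv:1308.3861.
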